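\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{setup}{Set-up}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\underline{\textbf{STEP #1}}:}
\DeclareMathOperator*{\med}{med}

\title{The Gaussian rate in every norm for heavy-tailed,\\ corrupted \& misspecified linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least-squares regression in dimension $p$ from $n$ heavy-tailed observations, of which $\epsilon n$ are adversarial. The feature vector $x$ has unknown covariance $\Sigma$ and is $L^4$--$L^2$ hypercontractive with constant $L$. The noise $\xi$ may depend on $x$ in any way, provided $\E[\xi x]=0$ and $\E[\xi^2xx^\top]\preceq\sigma^2\Sigma$. Optimal estimators for this model are known in the prediction norm. For a single coefficient, their guarantee loses a factor as large as $\sqrt p$.

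We determine the minimax rate in every norm. Up to absolute constants, it is the error of least squares in the well-specified Gaussian model, with $\log(1/\delta)$ replaced by $\log(1/\delta)+\epsilon n$. It is attained as soon as $n\gtrsim L^4(p\log(2p)+\log(1/\delta)+\epsilon n)$, with no knowledge of $(\Sigma,\sigma)$ and no restriction on the condition number. In particular, every coefficient can be estimated at the dimension-free rate $(\log(1/\delta)/n+\epsilon)^{1/2}$. The estimator is a recursion on the confidence level and takes exponential time. For non-adaptive contamination and bounded condition number, we also attain the optimal coefficient-wise and sup-norm rates in polynomial time from a nearly linear sample.
\end{abstract}

\section{Introduction}

Robust linear regression is by now well understood in the norm induced by the design. Under weak moment assumptions, with a fraction $\epsilon$ of outliers, the regression vector $b^*$ can be estimated with confidence $1-\delta$ and prediction error
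\[
\sigma\sqrt{(p+k)/n},\qquad k\approx\epsilon n+\log(1/\delta).
\]
Often, however, one fits a regression to read a coefficient, to compare all coefficients, or to predict under a new design. Each of these tasks has its own norm. For a coefficient, the bound above gives $\sqrt{p/n}$, whereas Gaussian theory gives $1/\sqrt n$.

Oliveira, Rico and Thompson \cite{ORT} singled out the model in which the covariance is unknown and the noise is heterogeneous, that is, arbitrarily dependent on the features. This combination is what makes other norms difficult. If $\Sigma$ is known, the \emph{contrast} $\ip{a}{b^*}$ is the mean of the observable scalar $y\ip{\Sigma^{-1}a}{x}$. If $\E[\xi\mid x]=0$, least squares is unbiased given the design. When neither holds, least squares can have a bias of order $p/n$ even on clean data \cite{CKR}. This exceeds $1/\sqrt n$ unless $n\gtrsim p^2$.

We show that the Gaussian rates nevertheless survive heavy tails, outliers and misspecification together.
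\begin{itemize}
\item[a)] \emph{Optimality in every norm.} For every seminorm we give matching upper and lower bounds, in terms of a Gaussian mean width and a radius. The sample size needed is $L^4(p\log(2+p/k)+k)$.
\item[b)] \emph{Dimension-free contrasts.} A contrast can be estimated with sub-Gaussian deviations governed by its own sandwich variance. There is a second-order term of size $\sqrt{pk}/n$, which cannot be removed.
\item[c)] \emph{Unknown covariance and noise level.} The estimators in a) and b) need neither $\Sigma$ nor $\sigma$. They tolerate $\epsilon\asymp L^{-4}$ at every condition number.
\item[d)] \emph{Tractability.} Against non-adaptive contamination, the dimension-free rate is attained in polynomial time. The sample size then carries a polynomial factor in $\log n$ and the condition number.
\end{itemize}
We do not settle whether the logarithm in a) is needed, nor whether d) extends to an adaptive adversary.

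\subsection{Related work}

Sub-Gaussian rates in the prediction norm go back to Lugosi and Mendelson \cite{LMreg} and, with outliers, to Lecu\'e and Lerasle \cite{LL}; see also \cite{DepVC}. Polynomial-time estimators are studied in \cite{CHKRT,Dep} for known covariance and in \cite{ORT,ABCS} for unknown covariance. These bounds concern the prediction norm or the Euclidean norm.

For mean estimation, general norms are treated in \cite{LMnorm,DLnorm}. Bartl and Mendelson \cite{BM} showed that generic chaining turns scalar sub-Gaussian estimators into a uniform one. Section \ref{ss:norm} uses their idea. The ingredient missing in regression is the scalar estimator itself.

Without contamination, asymptotic normality of debiased contrasts was proved by Chang, Kuchibhotla and Rinaldo \cite{CKR} for $p=o(n^{2/3})$, up to logarithms. The closest work to ours is that of Chang and Kuchibhotla \cite{CK}, who reach $p\log^2(en)=o(n)$ under fourth moments. Related high-order corrections appear in \cite{LMNR,KL}. These corrections are polynomials in the observations, so they do not by themselves resist outliers or give sub-Gaussian tails under our assumptions. To our knowledge, no earlier estimator attains the dimension-free sub-Gaussian rate for a coefficient in this model at nearly linear sample size, even when $\epsilon=0$.

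The obvious way to robustify such a correction is to compute it on $k$ subsamples and take a median. Each subsample must then have size at least $p$, which forces $n\gtrsim pk$. We proceed differently. On each bucket of data, a contrast equals an observable number, plus a centered error, plus a new \emph{observable} contrast. The new contrasts can be much longer than the original one. After a few buckets are discarded, however, all their signed averages are shorter by a factor $\sqrt{(p+k)/n}$. There are only $e^{O(k)}$ signed averages, so we can estimate them all recursively, on fresh data, at confidence $1-e^{-Ck}$. This costs a constant factor, which the gain in length more than repays. The recursion ends when the confidence exponent reaches $p$, where a prediction-norm estimator is already optimal.

Several supporting ideas are borrowed. Removing bias with products over independent blocks is in the spirit of \cite{KL}. Lemma \ref{l:vc} follows \cite{DepVC}, Lemma \ref{l:count} follows \cite{LMmean}, and Lemma \ref{l:round} is the Gaussian rounding of \cite{DL}. The polynomial-time estimator uses the double cross-fitting of Newey and Robins \cite{NR}. Like the second stage of \cite{ORT}, it estimates vectors $\Sigma v$ without estimating $\Sigma$.

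\subsection{Framework}

Let $(y,x)\in\R\times\R^p$ have law $P$, with $\Sigma:=\E[xx^\top]$ invertible. The target is $b^*:=\Sigma^{-1}\E[yx]$. Thus $\xi:=y-\ip{x}{b^*}$ satisfies $\E[\xi x]=0$. We write $\|v\|_A:=(v^\top Av)^{1/2}$ and $\|a\|_*:=\|a\|_{\Sigma^{-1}}$.

\begin{assumption}[Heavy tails]\label{a:tails}
For all $v$, $(\E\ip{x}{v}^4)^{1/4}\le L\|v\|_\Sigma$. Moreover, $\Xi:=\E[\xi^2xx^\top]\preceq\sigma^2\Sigma$.
\end{assumption}

\begin{assumption}[Adversarial contamination]\label{a:adv}
An adversary inspects $n$ iid draws from $P$ and replaces at most $\epsilon n$ of them by arbitrary pairs.
\end{assumption}

Fix $\delta\in(0,1/8]$ and set
\[
k:=\lceil\epsilon n+\log(1/\delta)\rceil,\qquad V:=\Sigma^{-1}\Xi\Sigma^{-1}.
\]
The sandwich covariance $V$ satisfies $\|a\|_V\le\sigma\|a\|_*$. Every seminorm on $\R^p$ has the form $N(v)=\sup_{a\in T}\ip{a}{v}$, with $T$ compact and symmetric. For a standard Gaussian vector $g$, put
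\[
w_N:=\E N(\Sigma^{-1/2}g),\qquad R_N:=\sup_{a\in T}\|a\|_* .
\]
Throughout, $C$ and $c$ denote positive absolute constants.

\begin{theorem}[Every norm]\label{t:norm}
Grant Assumptions \ref{a:tails} and \ref{a:adv}, and suppose that
\begin{equation}\label{e:size}
n\ge CL^4\big(p\log(2+p/k)+k\big).
\end{equation}
For every seminorm $N$ there is an estimator $\hat b$, depending only on the sample and on $(N,L,k)$, such that with probability at least $1-\delta$,
\[
N(\hat b-b^*)\le C\sigma\,\frac{w_N+R_N\sqrt k}{\sqrt n}.
\]
\end{theorem}

For the sup norm and the Euclidean norm, the rates are respectively
\[
\sigma\max_j(\Sigma^{-1})_{jj}^{1/2}\sqrt{\frac{\log(2p)+k}{n}}
\qquad\text{and}\qquad
\sigma\sqrt{\frac{\operatorname{tr}(\Sigma^{-1})+k\|\Sigma^{-1}\|}{n}} .
\]
One may always take $\sigma^2\le\|\Xi\|\|\Sigma^{-1}\|$. Hence the second rate never exceeds the rate $\|\Sigma^{-1}\|\|\Xi\|^{1/2}\sqrt{(p+k)/n}$ of \cite{ORT}. For a single contrast we obtain a finer bound.

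\begin{theorem}[One contrast]\label{t:contrast}
Under the hypotheses of Theorem \ref{t:norm}, for every $a\in\R^p$ there is an estimator $\hat\theta$, depending only on the sample and on $(a,L,k)$, such that with probability at least $1-\delta$,
\[
|\hat\theta-\ip{a}{b^*}|\le C\sqrt{\frac kn}\left(\|a\|_V+L^2\sqrt{\frac{p+k}{n}}\,\sigma\|a\|_*\right).
\]
\end{theorem}

\begin{theorem}[Polynomial time]\label{t:poly}
Grant Assumption \ref{a:tails}. Suppose that the sample is iid from a law within total variation distance $\epsilon$ of $P$. Let $\kappa^{-1}I\preceq\Sigma\preceq I$ with $\kappa\ge2$, let $\|b^*\|_2\le B$, and assume
\[
\Delta^2:=\frac{L^4\kappa^7\big(p\log^7(en)+k\big)}{n}\le c .
\]
Given $(a,L,\sigma,\kappa,B,k)$, Algorithm \ref{al:poly} runs in time polynomial in $n$, $p$ and $\log(2+B/\sigma)$. With probability at least $1-\delta$, its output satisfies
\[
|\hat\theta-\ip{a}{b^*}|\le C\sqrt{k/n}\,\big(\|a\|_V+\Delta\,\sigma\|a\|_*\big).
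\]
\end{theorem}

Applying Theorem \ref{t:poly} to each coordinate, with $\delta/p$ in place of $\delta$, gives the sup-norm rate above in polynomial time. We have not optimized the exponents in $\Delta$.

\begin{proposition}[Lower bounds]\label{p:lower}
Let $n\ge\max\{p,k\}$.
\begin{itemize}
\item[\rm(i)] Fix $\Sigma$, $\sigma$, $N$ and $L\ge2$. For every estimator $\hat b$ there are a law with these parameters and an adversary for which
\[
N(\hat b-b^*)\ge c\sigma(w_N+R_N\sqrt k)/\sqrt n
\]
with probability greater than $\delta$.
\item[\rm(ii)] Let $\epsilon=0$ and $k\le p$. For every estimator $\hat\theta$ of $b_1^*$ there is a law with $L,\sigma\le C$, $cI\preceq\Sigma\preceq CI$ and $\|e_1\|_V\le C(pk)^{1/4}/\sqrt n$, under which $|\hat\theta-b_1^*|\ge c\sqrt{pk}/n$ with probability greater than $\delta$.
\end{itemize}
\end{proposition}

By (i), Theorem \ref{t:norm} is sharp for every norm and every covariance. In (ii), the first term of Theorem \ref{t:contrast} is negligible when $k\ll p$, so the second term is needed.

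\begin{remark}
Suppose only that $n\ge CL^4(p+k)$. Then \eqref{e:size} holds with $k$ replaced by $k+\lceil pe^{-cn/(L^4p)}\rceil$. Hence Theorem \ref{t:norm} remains valid with the extra term $C\sigma R_N\sqrt{p/n}\,e^{-cn/(2L^4p)}$.
\end{remark}

\section{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The constants $C,c$ may change from line to line. Constants that tune an algorithm are taken large enough, and those in sample-size conditions are chosen last. Ties are broken by a fixed rule. An object that fails to exist is given an arbitrary default value. We do not discuss measurability.

A \emph{clean} block consists of iid draws from $P$. To cut a block of size $m$ into $K\le m$ \emph{buckets} is to form $K$ disjoint groups of size $\lfloor m/K\rfloor\ge m/(2K)$. The average over bucket $s$ is denoted by $\E_s$, and $\Sigma_s:=\E_s[xx^\top]$. If more than half of a list of numbers lies in an interval, so does its median, denoted by $\med$.

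Assumption \ref{a:tails} and Cauchy--Schwarz give
\begin{equation}\label{e:four}
\E[\ip{x}{v}^2\ip{x}{u}^2]\le L^4\|v\|_\Sigma^2\|u\|_\Sigma^2 .
\end{equation}
We use the Chernoff bound in this form: a binomial variable with mean at most $h/6$ exceeds $h$ with probability at most $2^{-h}$.

\section{Concentration bounds}

The results of this section are proved in the Appendix.

\subsection{Bounds for bucket averages}

\begin{lemma}[Product \& multiplier processes]\label{l:vc}
Let $Z\in\R^p$ be a centered, square-integrable function of $(y,x)$, and let $t\ge1$. Cut a clean block of size $m$ into $K\ge C(p+t)$ buckets. With probability at least $1-e^{-t}$, for all $u,v\in\R^p$, each of the following fails for at most $K/320$ buckets:
\begin{align}
|\ip{v}{(\Sigma_s-\Sigma)u}|&\le36L^2\sqrt{K/m}\,\|v\|_\Sigma\|u\|_\Sigma,\tag{\texttt{PP}}\label{e:PP}\\
|\ip{v}{\E_sZ}|&\le36\sqrt{K/m}\,(\E\ip{v}{Z}^2)^{1/2}.\tag{\texttt{MP}}\label{e:MP}
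\end{align}
\end{lemma}

Say that $z_1,\dots,z_K$ satisfy $\mathtt{Q}(r)$ if, for every unit vector $v$, at most $K/80$ indices have $|\ip{v}{z_s}|>r$. The next lemma allows $K$ to be much smaller than the dimension.

\begin{lemma}\label{l:count}
There is an absolute constant $C_1$ with the following property. Let $z_1,\dots,z_K\in\R^d$ be iid and centered, with covariance at most $\nu^2I$. If $t\ge1$ and $K\ge C_1t$, then $\mathtt{Q}(C\nu\sqrt{1+d/K})$ holds with probability at least $1-e^{-t}/3$.
\end{lemma}

\begin{lemma}[Rounding]\label{l:round}
If $z_1,\dots,z_K$ satisfy $\mathtt{Q}(r)$, then there is a set $H\subset[K]$ with $|H|\ge0.9K$ and $\sum_{s\in H}z_sz_s^\top\preceq18Kr^2I$.
\end{lemma}

\subsection{A lightly truncated mean}

The next lemma is needed only for Theorem \ref{t:poly}. It gives a mean estimator whose error is sub-Gaussian in each fixed direction, apart from a list of short exceptional vectors. The list does not depend on the direction.

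\begin{lemma}\label{l:mean}
Let $(Z_i,\tilde Z_i)_{i\le m}$ be iid pairs of vectors in $\R^p$, with $\E Z_1=\mu$ and $\E[Z_1Z_1^\top]\preceq\nu^2I$. Let $h\ge1$ be an integer with $m\Pb(Z_1\ne\tilde Z_1)\le h/6$, and let $\ell\ge\log(e\max\{m,p\})$. Set
\[
\alpha(h):=\big((p+h)h\ell\big)^{1/4}/\sqrt m .
\]
A polynomial-time procedure $\mathtt{Mean}$ computes a vector $\hat\mu$ from $(\tilde Z_i)_{i\le m}$ and $(\nu,h,\ell)$, with the following properties.
\begin{itemize}
\item[\rm(i)] With probability at least $1-C2^{-h}$, $|\hat\mu-\mu|\le C\nu\sqrt{(p+h)\ell/m}$.
\item[\rm(ii)] The pairs determine a set $\cR$ of at most $e^{Ch\ell}$ vectors, each of length at most $C\nu\alpha(h)$, such that for each deterministic $v$, with probability at least $1-C2^{-h}$,
\[
|\ip{v}{\hat\mu-\mu}|\le C\nu|v|\sqrt{h/m}+2\max_{z\in\cR}|\ip{v}{z}| .
\]
\end{itemize}
\end{lemma}

\section{Pre-processing \& probabilistic arguments}

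We first construct a preconditioner and an estimator that is optimal in the prediction norm. Both are standard median-of-means constructions.

\begin{algo}[$\mathtt{Pilot}$]
Input: a block of size $m$ and $t\ge1$.
\begin{enumerate}
\item Cut the block into $K=\lceil C(p+t)\rceil$ buckets. Set $\rho:=36L^2\sqrt{K/m}$.
\item Choose $S\succ0$ such that $\big|\med_s\|v\|_{\Sigma_s}^2-\|v\|_S^2\big|\le\rho\|v\|_S^2$ for all $v$.
\item Let $b_0$ minimize $F(b):=\sup_{\|v\|_S\le1}\med_s\E_s[\ip{v}{x}(y-\ip{x}{b})]$. Return $(S,b_0)$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{l:pilot}
Suppose the block is clean and $m\ge CL^4(p+t)$. With probability at least $1-e^{-t}$, we have $\Sigma/2\preceq S\preceq2\Sigma$ and, for all $a$,
\[
\|S^{-1}a-\Sigma^{-1}a\|_\Sigma\le CL^2\sqrt{\tfrac{p+t}{m}}\,\|a\|_*,
\qquad
\|b_0-b^*\|_\Sigma\le C\sigma\sqrt{\tfrac{p+t}{m}} .
\]
\end{lemma}

\begin{proof}
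Work on the event of Lemma \ref{l:vc} with $Z=\xi x$. The condition on $m$ gives $\rho\le1/3$. By \eqref{e:PP}, $\Sigma$ is a feasible choice of $S$. Any feasible $S$ therefore satisfies
\[
\tfrac{1-\rho}{1+\rho}\,\Sigma\preceq S\preceq\tfrac{1+\rho}{1-\rho}\,\Sigma .
\]
This gives the first claim, and the second because $\|\Sigma^{1/2}S^{-1}\Sigma^{1/2}-I\|\le3\rho$.

Put $r:=36\sigma\sqrt{K/m}$. We have $\E_s[x(y-\ip{x}{b})]=\E_s[\xi x]+\Sigma_s(b^*-b)$. So the median in $F(b)$ is within $\|v\|_\Sigma(r+\rho\|b-b^*\|_\Sigma)$ of $\ip{v}{\Sigma(b^*-b)}$. In particular $F(b^*)\le\sqrt2r$. For $b\neq b^*$, the choice $v=(b^*-b)/(\sqrt2\|b^*-b\|_\Sigma)$ gives
\[
\sqrt2F(b)\ge(1-\rho)\|b-b^*\|_\Sigma-r .
\]
Thus the continuous function $F$ attains its minimum, and $\|b_0-b^*\|_\Sigma\le5r$.
\end{proof}

\section{Pre-algorithms \& deterministic arguments}

\subsection{Trading one contrast for many shorter ones}

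Given $a,u\in\R^p$ and a block cut into $K$ buckets, define the observable quantities
\begin{equation}\label{e:def}
q_s:=\E_s[y\ip{u}{x}],\qquad a_s:=a-\Sigma_su,\qquad
a_\omega:=\frac1K\sum_{s=1}^K\omega_sa_s\quad(\omega\in\{-1,0,1\}^K).
\end{equation}
Substituting $y=\ip{x}{b^*}+\xi$ yields the identity
\begin{equation}\label{e:id}
q_s+\ip{a_s}{b^*}=\ip{a}{b^*}+\E_s[\xi\ip{u}{x}] .
\end{equation}
The last term is a centered scalar average. It remains to estimate most of the numbers $\ip{a_s}{b^*}$. For this, estimates of their signed averages suffice.

\begin{algo}[$\mathtt{Aggregate}$]
Input: $(q_s,a_s)_{s\le K}$ and numbers $\theta_\omega$ for $\omega\in\{-1,0,1\}^K$.
\begin{enumerate}
\item Over $b\in\R^p$ and $H\subset[K]$ with $|H|\ge0.9K$, minimize $\max_{\operatorname{supp}\omega\subset H}|\theta_\omega-\ip{a_\omega}{b}|$.
\item Return $\med_s(q_s+\ip{a_s}{b})$ for a minimizing $b$.
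\end{enumerate}
\end{algo}

For each $H$ the first step is a linear program, so the minimum is attained.

\begin{lemma}\label{l:agg}
Suppose that
\begin{itemize}
\item[\rm(i)] $|\E_s[\xi\ip{u}{x}]|\le r$ for at least $0.9K$ buckets;
\item[\rm(ii)] for some $H^*$ with $|H^*|\ge0.9K$, every $\omega$ supported in $H^*$ satisfies $|\theta_\omega-\ip{a_\omega}{b^*}|\le D$.
\end{itemize}
Then the output of $\mathtt{Aggregate}$ is within $r+20D$ of $\ip{a}{b^*}$.
\end{lemma}

\begin{proof}
By (ii), the minimizer $(b,H)$ has value at most $D$. Let $\omega_s$ be the sign of $\ip{a_s}{b-b^*}$ for $s\in H\cap H^*$, and zero otherwise. Then
\[
\frac1K\sum_{s\in H\cap H^*}|\ip{a_s}{b-b^*}|=\ip{a_\omega}{b-b^*}\le2D .
\]
At most $0.1K$ of these terms exceed $20D$, and $|H\cap H^*|\ge0.8K$. By (i) and \eqref{e:id}, at least $0.6K$ of the numbers $q_s+\ip{a_s}{b}$ lie within $r+20D$ of $\ip{a}{b^*}$.
\end{proof}

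\subsection{From high confidence to adversarial robustness}

The following subset-selection argument lets us work with clean data when proving Theorems \ref{t:norm} and \ref{t:contrast}. This matters because the adversary destroys the independence between blocks.

\begin{lemma}\label{l:wrap}
Let $n\ge4k$ and $n':=2k\lfloor n/(4k)\rfloor\ge n/4$. Suppose that, on $n'$ clean observations, an estimator has error at most $r$ in a given seminorm with probability at least $1-e^{-4k}$. Then one can build from it, without knowing $r$, an estimator whose error under Assumption \ref{a:adv} is at most $3r$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Cut the sample into $4k$ buckets. For every set $H$ of $2k$ buckets, let $\beta_H$ be the estimator computed on $H$. Choose a set $G$ of $3k$ buckets that minimizes the diameter of $\{\beta_H:H\subset G\}$. Return any $\beta_H$ with $H\subset G$.

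With probability at least $1-2^{4k}e^{-4k}\ge1-\delta$, all the estimates that the \emph{clean} sample would give have error at most $r$. The adversary leaves some set $G^*$ of $3k$ buckets untouched. Its diameter is at most $2r$, and hence so is that of $G$. The set $G\cap G^*$ contains $2k$ buckets, and the estimate on those has error at most $r$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Filtering}

For Theorem \ref{t:poly} we use a known deterministic guarantee of spectral filtering \cite{DKK,SCV}.

\begin{lemma}[\cite{SCV}]\label{l:filter}
There is a polynomial-time procedure $\mathtt{Filter}$, with input $z_1,\dots,z_K$ and $r>0$, that has the following property. If $\sum_{s\in H}(z_s-\mu)(z_s-\mu)^\top\preceq Kr^2I$ for some $\mu$ and some $H$ with $|H|\ge0.9K$, then its output is within $Cr$ of $\mu$.
\end{lemma}

This is usually stated with $\mu$ equal to the mean over $H$. The hypothesis puts that mean within $2r$ of $\mu$, so the version above follows.

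\section{Master algorithms}

\subsection{One contrast}

\begin{setup}\label{s:rec}
Let $t\ge1$, and let the sample be clean, of size
\begin{equation}\label{e:sizet}
n\ge CL^4\big(p\log(2+p/t)+t\big).
\end{equation}
Put $t_j:=A^{j-1}(t+1)$ and $K_j:=\lceil C_1t_j\rceil$. Here $A\ge e$ is an absolute constant, so large that
\begin{equation}\label{e:A}
3^{K_j}e^{-t_{j+1}}\le e^{-t_j}/3\qquad(j\ge1).
\end{equation}
Let $J$ be the least positive integer with $t_{J+1}\ge p$. Take disjoint blocks $\mathcal D_0,\dots,\mathcal D_J$ of sizes
\[
m_0:=\lfloor n/2\rfloor,\qquad m_j:=\big\lfloor\tfrac n4(2^{-j}+J^{-1})\big\rfloor\quad(1\le j\le J).
\]
Let $(S,b_0):=\mathtt{Pilot}(\mathcal D_0,t+1)$.
\end{setup}

We have $t_j\le p+2t$ for $j\le J$, and $J\le1+\log(1+p/t)$. Therefore $J(p+t)\le C(p\log(2+p/t)+t)$. Also $m_j\ge\frac n8\max\{2^{-j},J^{-1}\}$. Consequently, the constant in \eqref{e:sizet} can be chosen to make
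\begin{equation}\label{e:small}
\max_{0\le j\le J}L^2\sqrt{(p+t)/m_j}
\end{equation}
smaller than any prescribed absolute constant.

\begin{algo}[$\mathtt{Contrast}$]
For $a\in\R^p$, let $\theta_{J+1}(a):=\ip{a}{b_0}$. For $j\le J$, compute $\theta_j(a)$ as follows.
\begin{enumerate}
\item Cut $\mathcal D_j$ into $K_j$ buckets and form \eqref{e:def} with $u:=S^{-1}a$.
\item For every $\omega\in\{-1,0,1\}^{K_j}$, compute $\theta_\omega:=\theta_{j+1}(a_\omega)$.
\item Let $\theta_j(a)$ be the output of $\mathtt{Aggregate}$.
\end{enumerate}
The final estimate is $\theta^{(t)}(a):=\theta_1(a)$.
\end{algo}

\begin{proposition}\label{p:clean}
In Set-up \ref{s:rec}, for each fixed $a$, with probability at least $1-e^{-t}$,
\[
|\theta^{(t)}(a)-\ip{a}{b^*}|\le C\sqrt{\frac tn}\left(\|a\|_V+L^2\sqrt{\frac{p+t}{n}}\,\sigma\|a\|_*\right)\le C\sigma\|a\|_*\sqrt{\frac tn}.
\]
\end{proposition}

\begin{proof}
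Condition on a value of $\mathcal D_0$ for which the conclusions of Lemma \ref{l:pilot} hold. This excludes an event of probability at most $e^{-t-1}$. We prove the following by downward induction on $j$: for every fixed $a$,
\begin{equation}\label{e:ind}
\Pb\big(|\theta_j(a)-\ip{a}{b^*}|>E_j\|a\|_*\big)\le e^{-t_j},
\qquad E_j:=C_4\,\sigma\sqrt{2^jt_j/n},
\end{equation}
where $C_4$ is a large absolute constant. For $j=J+1$ this follows from Lemma \ref{l:pilot}, since $p+t\le2t_{J+1}$. Now let $j\le J$. Write $K=K_j$ and $u=S^{-1}a$, so that $\|u\|_\Sigma\le2\|a\|_*$.

\step{1} \emph{the signed averages are short.} We have
\[
\Sigma^{-1/2}a_s=\Sigma^{-1/2}(a-\Sigma u)-z_s,\qquad z_s:=\Sigma^{-1/2}(\Sigma_s-\Sigma)u .
\]
The first vector has length $\|u-\Sigma^{-1}a\|_\Sigma$, which Lemma \ref{l:pilot} controls. The $z_s$ are iid and centered. By \eqref{e:four}, their covariance is at most $8L^4\|a\|_*^2(K/m_j)I$.

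Apply Lemmas \ref{l:count} and \ref{l:round}. With probability at least $1-e^{-t_j}/3$, there is a set $H^*$ with $|H^*|\ge0.9K$ and
\[
\sum_{s\in H^*}z_sz_s^\top\preceq CK\,L^4\|a\|_*^2\,\frac{p+K}{m_j}\,I .
\]
For $\omega$ supported in $H^*$, Cauchy--Schwarz gives $|\sum_s\omega_sz_s|^2\le K\|\sum_{s\in H^*}z_sz_s^\top\|$. Since $K\le C(p+t)$, every such $\omega$ satisfies
\[
\|a_\omega\|_*\le\rho_j\|a\|_*,\qquad\rho_j:=C_2L^2\sqrt{(p+t)/m_j},
\]
with $C_2$ absolute.

\step{2} \emph{the scalar errors are small.} Apply Lemma \ref{l:count} with $d=1$. With probability at least $1-e^{-t_j}/3$, at least $0.9K$ buckets satisfy
\[
|\E_s[\xi\ip{u}{x}]|\le C_3\|u\|_\Xi\sqrt{t_j/m_j},
\]
with $C_3$ absolute.

\step{3} \emph{all recursive calls succeed.} The vectors $a_\omega$ are determined by $\mathcal D_j$. The map $\theta_{j+1}(\cdot)$ is determined by the later blocks, which are independent of $\mathcal D_j$. So we may apply the induction hypothesis conditionally on $\mathcal D_j$. By \eqref{e:A}, with probability at least $1-e^{-t_j}/3$, all $3^K$ calls satisfy
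\[
|\theta_\omega-\ip{a_\omega}{b^*}|\le E_{j+1}\|a_\omega\|_* .
\]

\step{4} \emph{conclusion.} On the intersection of these three events, Lemma \ref{l:agg} gives
\begin{equation}\label{e:rec}
|\theta_j(a)-\ip{a}{b^*}|\le C_3\|u\|_\Xi\sqrt{t_j/m_j}+20\rho_jE_{j+1}\|a\|_* .
\end{equation}
We have $\|u\|_\Xi\le2\sigma\|a\|_*$ and $m_j\ge2^{-j}n/8$. So the first term is at most $E_j\|a\|_*/2$ if $C_4\ge12C_3$. Next, $E_{j+1}=\sqrt{2A}\,E_j$. By \eqref{e:small} we may assume $20\sqrt{2A}\,\rho_j\le1/2$, so the second term is also at most $E_j\|a\|_*/2$. This proves \eqref{e:ind}.

Finally, use \eqref{e:rec} with $j=1$. Here $m_1\ge n/16$ and $E_2\le C\sigma\sqrt{t/n}$. Moreover, by Lemma \ref{l:pilot},
\[
\|u\|_\Xi\le\|a\|_V+\sigma\|u-\Sigma^{-1}a\|_\Sigma\le\|a\|_V+CL^2\sqrt{(p+t)/n}\,\sigma\|a\|_* .
\]
This gives the stated bound, with total failure probability at most $2e^{-t-1}\le e^{-t}$.
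\end{proof}

\begin{proof}[Proof of Theorem \ref{t:contrast}]
Apply Lemma \ref{l:wrap} to the estimator of Proposition \ref{p:clean} with $t=4k$.
\end{proof}

\subsection{Every norm}\label{ss:norm}

\begin{proof}[Proof of Theorem \ref{t:norm}]
By Lemma \ref{l:wrap}, it suffices to treat a clean sample at confidence $1-e^{-t}$, with $t=4k$. Run $\mathtt{Pilot}$ with parameter $t+1$ on the first half of the sample. Condition on an outcome $(S,b_0)$ for which the conclusions of Lemma \ref{l:pilot} hold.

\step{1} \emph{the chain.} Apply the majorizing measure theorem \cite{Tal} in the metric $\|\cdot\|_{S^{-1}}$. It gives sets $T_i\subset T$ with $|T_i|\le2^{2^i}$, and maps $\pi_i:T\to T_i$, such that
\[
\sup_{a\in T}\sum_{i\ge0}2^{i/2}\|a-\pi_ia\|_{S^{-1}}\le C\,\E N(S^{-1/2}g).
\]
These objects depend only on $(T,S)$. Since $\Sigma/2\preceq S\preceq2\Sigma$, we obtain
\begin{equation}\label{e:mm}
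\sup_{a\in T}\sum_{i\ge0}2^{i/2}\|a-\pi_ia\|_*\le Cw_N .
\end{equation}
Let $i_0$ and $i_1$ be the least integers with $2^{i_0}\ge t$ and $2^{i_1}\ge\max\{p,t\}$. Define the links
\[
\lambda_{i_0}(a):=\pi_{i_0}a,\qquad\lambda_i(a):=\pi_ia-\pi_{i-1}a\quad(i_0<i\le i_1).
\]
There are at most $2^{2^{i+1}}$ links at level $i$.

\step{2} \emph{the links.} On the second half of the sample, estimate every link of level $i$ by $\mathtt{Contrast}$ with parameter $2^{i+2}$. This parameter lies between $t$ and $8(p+t)$, so \eqref{e:size} implies the corresponding condition \eqref{e:sizet}. By Proposition \ref{p:clean}, every link $\lambda$ of every level $i$ is estimated within $C\sigma\|\lambda\|_*\sqrt{2^i/n}$, except on an event of probability at most
\[
\sum_{i\ge i_0}2^{2^{i+1}}e^{-2^{i+2}}\le e^{-t}/2 .
\]

\step{3} \emph{the estimator.} For $a\in T$, put
\[
\Psi(a):=\sum_{i=i_0}^{i_1}\theta^{(2^{i+2})}(\lambda_i(a))+\ip{a-\pi_{i_1}a}{b_0}.
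\]
The links sum to $\pi_{i_1}a$, and $\|b_0-b^*\|_\Sigma\le C\sigma\sqrt{2^{i_1}/n}$. Hence, for all $a\in T$,
\[
|\Psi(a)-\ip{a}{b^*}|\le\frac{C\sigma}{\sqrt n}\Big(R_N\sqrt t+\sum_{i_0<i\le i_1}2^{i/2}\|\lambda_i(a)\|_*+2^{i_1/2}\|a-\pi_{i_1}a\|_*\Big).
\]
By \eqref{e:mm} and the triangle inequality, this is at most $r:=C\sigma(R_N\sqrt t+w_N)/\sqrt n$. Let $\hat b$ minimize $\sup_{a\in T}|\Psi(a)-\ip{a}{b}|$ over $b$. The minimum is at most $r$, so $N(\hat b-b^*)\le2r$. The total failure probability is at most $e^{-t-1}+e^{-t}/2\le e^{-t}$.
\end{proof}

\subsection{Polynomial time}

Assume the hypotheses of Theorem \ref{t:poly}, and put $\ell:=\log(en)$. Couple each observation with a clean one, so that the pairs are iid and each pair differs with probability at most $\epsilon$. Any fixed part of the sample then contains at most $6k$ altered observations, with probability at least $1-2^{-6k}$.

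We solve two equations of the form $\E Z(\beta)=0$:
\begin{align*}
Z(b)&=yx-\ip{x}{b}x, & \beta&=b^*, & \nu&=\sigma, & D_0&=B;\\
Z(b)&=a-\ip{x}{b}x, & \beta&=u^*:=\Sigma^{-1}a, & \nu&=\nu_a:=L^2\sqrt\kappa\,|a|, & D_0&=\kappa|a|.
\end{align*}
In both cases $|\beta|\le D_0$ and $\E Z(b)=\Sigma(\beta-b)$. By Assumption \ref{a:tails} and \eqref{e:four}, every unit vector $v$ satisfies
\begin{equation}\label{e:Z}
(\E\ip{v}{Z(b)}^2)^{1/2}\le\nu+L^2|b-\beta| .
\end{equation}

\begin{algo}[$\mathtt{Solve}$]
Input: a third of the sample, one of the two equations, and an integer $h$.
\begin{enumerate}
\item Cut half of the data into $K=\lceil C(p+k)\rceil$ buckets. Start from $b=0$ and $D=D_0$. Repeat the following $\lceil C\kappa\log(2+nD_0/\nu)\rceil$ times:
\begin{align*}
b&\leftarrow b+\mathtt{Filter}\big((\E_sZ(b))_{s\le K},\ C\sqrt{K/n}\,(\nu+L^2D)\big),\\
D&\leftarrow(1-\tfrac1{2\kappa})D+C'\nu\sqrt{K/n}.
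\end{align*}
Call the result $b_0$. If $k\ge p$, return $b_0$.
\item Split the other half into $J:=\lceil\kappa\ell\rceil$ blocks of equal size $m\asymp n/(\kappa\ell)$. For $j=1,\dots,J$, apply $\mathtt{Mean}$ with parameters $(2\nu,h,\ell)$ to the values of $Z(b_{j-1})$ on block $j$, and add its output to $b_{j-1}$ to get $b_j$. Return $b_J$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{l:solve}
With probability at least $1-e^{-k}/10$,
\begin{equation}\label{e:s1}
|b_0-\beta|\le C\kappa\nu\sqrt{(p+k)/n}.
\end{equation}
Suppose that $k<p$ and $6k\le h\le Ck\ell^2$, and condition on a first stage satisfying \eqref{e:s1}. The second stage determines a set $\cR$ of at most $e^{Ch\ell}$ vectors, each of length at most $C\nu\alpha(h)$, with the following property. For each deterministic $v$, with probability at least $1-CJ2^{-h}$,
\begin{align}
|b_J-\beta|&\le C\kappa\nu\sqrt{p\ell^3/m},\label{e:s2}\\
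|\ip{v}{b_J-\beta}|&\le C\kappa\Big(\nu|v|\sqrt{h/m}+\max_{z\in\cR}|\ip{v}{z}|\Big)\le C\kappa\nu\,\alpha(h)|v| .\label{e:s3}
\end{align}
\end{lemma}

\begin{proof}
\step{1} \emph{the first stage.} Apply Lemma \ref{l:vc} to $Z(\beta)$ with $t=k+3$. Assume also that at most $6k\le K/320$ buckets are altered. On a clean bucket,
\[
\E_sZ(b)-\Sigma(\beta-b)=\E_sZ(\beta)+(\Sigma_s-\Sigma)(\beta-b).
\]
Hence, simultaneously for all $b$, the observed vectors $\E_sZ(b)-\Sigma(\beta-b)$ satisfy property $\mathtt Q(C\sqrt{K/n}\,(\nu+L^2|b-\beta|))$. Suppose $|b-\beta|\le D$. By Lemmas \ref{l:round} and \ref{l:filter}, the next iterate has error at most
\[
\|I-\Sigma\|D+C\sqrt{K/n}\,(\nu+L^2D)\le(1-\tfrac1{2\kappa})D+C'\nu\sqrt{K/n},
\]
where we used $\Delta^2\le c$. So $D$ always bounds the error, and \eqref{e:s1} follows.

\step{2} \emph{the norm bound.} Put $M:=I-\Sigma$ and $\gamma:=1-1/\kappa$, so that $\|M\|\le\gamma$. Let $\eta_j$ be the error of $\mathtt{Mean}$ on block $j$. Then
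\begin{equation}\label{e:lin}
b_j-\beta=M^j(b_0-\beta)+\sum_{i\le j}M^{j-i}\eta_i .
\end{equation}
Whenever $L^2|b_{j-1}-\beta|\le\nu$, inequality \eqref{e:Z} lets us apply Lemma \ref{l:mean} to block $j$, conditionally on the past. Let $\cR_j$ be the set it provides. In the opposite case, put $\cR_j:=\{0\}$.

Part (i) of that lemma gives $|\eta_j|\le C\nu\sqrt{p\ell^3/m}$ with probability at least $1-C2^{-h}$. If this holds up to step $j$, then \eqref{e:s1} and \eqref{e:lin} give $|b_j-\beta|\le C\kappa\nu\sqrt{p\ell^3/m}$. This is at most $\nu/L^2$, because $\Delta^2\le c$. By induction, outside an event of probability $CJ2^{-h}$, the lemma applies at every step and \eqref{e:s2} holds.

\step{3} \emph{the directional bound.} Let $\cR:=\bigcup_j(M/\gamma)^{J-j}\cR_j$. Its size and lengths are as claimed, since $J\le n$. Apply part (ii) of Lemma \ref{l:mean} to block $j$, in the deterministic direction $M^{J-j}v$. This gives
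\[
|\ip{v}{M^{J-j}\eta_j}|\le\gamma^{J-j}\Big(C\nu|v|\sqrt{h/m}+2\max_{z\in\cR}|\ip{v}{z}|\Big).
\]
Sum over $j$, using $\sum_j\gamma^{J-j}\le\kappa$ and $|M^J(b_0-\beta)|\le\nu/n$. This proves the first inequality in \eqref{e:s3}. The second follows from $\sqrt{h/m}\le\alpha(h)$.
\end{proof}

\begin{algo}[$\mathtt{Fast\mbox{-}Contrast}$]\label{al:poly}
Split the sample into three equal parts. Put $h_1:=\lceil Ck\ell\rceil$ and $h_2:=\lceil C'h_1\ell\rceil$.
\begin{enumerate}
\item On the first part, estimate $u^*$ by $\mathtt{Solve}$ with $h=h_1$. Call the result $\hat u$.
\item On the second part, estimate $b^*$ by $\mathtt{Solve}$ with $h=h_2$. Call the result $\hat b$.
\item Cut the third part into $\lceil Ck\rceil$ buckets. With $W:=\ip{\hat u}{x}(y-\ip{x}{\hat b})$, return
\[
\hat\theta:=\ip{a}{\hat b}+\med_s\E_sW .
\]
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem \ref{t:poly}]
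The running time is polynomial because $\kappa\le n$. The errors $f:=\hat u-u^*$ and $d:=\hat b-b^*$ are independent. For a fresh clean observation,
\begin{equation}\label{e:dr}
\ip{a}{\hat b}+\E[W\mid\hat u,\hat b]-\ip{a}{b^*}=\ip{a}{d}-\ip{\hat u}{\Sigma d}=-\ip{f}{\Sigma d}.
\end{equation}
Condition on both first stages satisfying \eqref{e:s1}. Note that $\nu_a\le L^2\sqrt\kappa\,\|a\|_*$.

\step{1} \emph{the bias.} We claim that, with probability at least $1-e^{-k}/10$,
\begin{equation}\label{e:bias}
|\ip{f}{\Sigma d}|\le C\Delta\,\sigma\|a\|_*\sqrt{k/n},\qquad
|f|\le C\Delta\|a\|_*,\qquad L^2|d|\le C\Delta\sigma .
\end{equation}
If $k\ge p$, all three bounds follow from \eqref{e:s1} and Cauchy--Schwarz. Let $k<p$. The last two bounds then follow from \eqref{e:s2}.

For the first bound, put $\bar\alpha:=(pk\ell^5)^{1/4}/\sqrt m$. Both $\alpha(h_1)$ and $\alpha(h_2)$ are at most $C\bar\alpha$. Let $\cR$ be the set that Lemma \ref{l:solve} attaches to $\hat u$. Condition on $d$, and apply the first inequality in \eqref{e:s3} to $f$ with $v=\Sigma d$:
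\[
|\ip{f}{\Sigma d}|\le C\kappa\Big(\nu_a|d|\sqrt{h_1/m}+\max_{z\in\cR}|\ip{\Sigma z}{d}|\Big).
\]
Now condition on $\cR$ instead. Apply the last bound in \eqref{e:s3} to $d$, in each of the directions $\Sigma z$:
\[
\max_{z\in\cR}|\ip{\Sigma z}{d}|\le C\kappa\,\sigma\nu_a\bar\alpha^2 .
\]
These bounds, together with \eqref{e:s2} for $f$ and $d$, fail with probability at most
\[
CJ\big(2^{-h_1}+e^{Ch_1\ell}2^{-h_2}\big)\le e^{-k}/10,
\]
by the choice of $h_1$ and $h_2$. When they hold,
\[
|\ip{f}{\Sigma d}|\le C\kappa^2\sigma\nu_a\frac{\sqrt{pk\ell^5}}{m}\le CL^2(\kappa\ell)^{7/2}\sigma\|a\|_*\frac{\sqrt{pk}}{n}.
\]
This proves \eqref{e:bias}.

\step{2} \emph{the last part of the sample.} By \eqref{e:four} and \eqref{e:bias},
\[
\E[W^2\mid\hat u,\hat b]^{1/2}\le\|\hat u\|_\Xi+L^2\|\hat u\|_\Sigma\,|d|\le\|a\|_V+C\Delta\,\sigma\|a\|_*=:\varsigma .
\]
Apply Lemma \ref{l:count} in dimension one, with $t=k$. With probability at least $1-e^{-k}/3$, all but a fraction $1/80$ of the clean bucket averages are within $C\varsigma\sqrt{k/n}$ of $\E[W\mid\hat u,\hat b]$. With probability at least $1-2^{-6k}$, at most $6k$ buckets are altered, and then the observed median obeys the same bound.

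Combining this with \eqref{e:dr} and \eqref{e:bias} proves the theorem. The failure probabilities add up to less than $e^{-k}\le\delta$.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{l:vc}}

By \eqref{e:four} and Chebyshev's inequality, for fixed $u,v$ and a fixed bucket, each inequality fails with probability at most $2/36^2\le1/640$. After squaring, failure is described by one polynomial inequality of degree at most four in the $2p$ parameters $(u,v)$. Such a class of sets has VC dimension at most $Cp$ \cite{GJ}.

The VC theorem and the bounded differences inequality now apply. With probability at least $1-e^{-t}$, all empirical failure frequencies exceed their expectations by at most $C\sqrt{(p+t)/K}\le1/640$. \qed

\subsection{Proof of Lemma \ref{l:count}}

Let $\phi(z):=\min\{1,|z|/r\}$, which dominates the indicator of $\{|z|>r\}$. Symmetrization and contraction give
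\[
\E\sup_{|v|=1}\frac1K\sum_s\phi(\ip{v}{z_s})\le\frac\nu r\big(1+2\sqrt{d/K}\big).
\]
Choose $r$ so that the right side equals $1/160$. By bounded differences, the supremum exceeds $1/80$ with probability at most $\exp(-2K/160^2)$. \qed

\subsection{Proof of Lemma \ref{l:round}}

Let $M\succeq0$ have trace one, and let $g$ be centered Gaussian with covariance $M$. Then $\Pb(|g|>2)\le1/4$. If $z_s^\top Mz_s>9r^2$, then $\Pb(|\ip{g}{z_s}|>2r)\ge1/2$. Hence $|\ip{g/|g|}{z_s}|>r$ with probability at least $1/4$. Taking expectations in $\mathtt Q(r)$ shows that there are at most $K/20$ such indices.

So for every $M$ there is $w\in[0,1]^K$ with $\sum_sw_s\ge0.95K$ and $\sum_sw_sz_s^\top Mz_s\le9Kr^2$. By the minimax theorem, one $w$ works for all $M$. Take $H:=\{s:w_s\ge1/2\}$. \qed

\subsection{Proof of Lemma \ref{l:mean}}

By scaling, take $\nu=1$. Write $\alpha=\alpha(h)$, and set
\[
\lambda^2:=m\sqrt{(p+h)/(h\ell)},\qquad\Lambda:=24\lambda^2\ell .
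\]
Then $\lambda^2\ell\ge m$, $\sqrt p/\lambda\le\alpha$ and $\sqrt{h\Lambda}/m\le5\alpha$. Let $Y_i:=Z_i1_{\{|Z_i|\le\lambda\}}$, and define $\tilde Y_i$ in the same way.

The procedure $\mathtt{Mean}$ maximizes $\sum_iw_i$ over $w\in[0,1]^m$, subject to $\sum_iw_i\tilde Y_i\tilde Y_i^\top\preceq\Lambda I$. It returns $\hat\mu:=m^{-1}\sum_iw_i\tilde Y_i$. This is a semidefinite program, and solving it to additive accuracy one changes only constants below.

\step{1} \emph{a good subset.} For $q>0$, put $\tau_q:=\sqrt{m/q}$. The matrix Chernoff inequality \cite[Theorem 5.1.1]{Tropp} gives
\[
\E\Big\|\sum_iY_iY_i^\top\Big\|\le2m+\lambda^2\log p\le3\lambda^2\ell .
\]
Symmetrization, contraction and the inequality $(|z|-\tau)_+\le z^2/\tau$ give
\[
\E\sup_{|v|=1}\sum_i(|\ip{v}{Y_i}|-\tau_{p+h})_+\le m/\tau_{p+h}+2\sqrt{mp}\le3\sqrt{m(p+h)} .
\]
Let $\mathcal A$ be the set of samples on which both random quantities are at most four times these bounds. Then $\Pb(\mathcal A)\ge1/2$.

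We use Talagrand's inequality for control by two points \cite[Theorem 3.1.1]{Tal95}. With probability at least $1-2^{-2h}\Pb(\mathcal A)^{-2}$, there are two elements of $\mathcal A$ such that all but $2h$ coordinates of $(Y_i)$ agree with one of them. Both quantities are monotone and subadditive in the index set. So there is $G\subset[m]$ with $|G^c|\le2h$ and
\begin{equation}\label{e:G}
\sum_{i\in G}Y_iY_i^\top\preceq\Lambda I,\qquad
\sup_{|v|=1}\sum_{i\in G}(|\ip{v}{Y_i}|-\tau_{p+h})_+\le24\sqrt{m(p+h)} .
\end{equation}
Let $\mathcal E$ be the event that such a $G$ exists and that at most $h$ pairs differ. Then $\Pb(\mathcal E^c)\le C2^{-h}$. Off $\mathcal E$, set $\cR:=\{0\}$. From now on we work on $\mathcal E$.

\step{2} \emph{the exceptional vectors.} Let $U$ be the set of unaltered indices in $G$, so that $|U^c|\le3h$. Its indicator is feasible, hence $\sum_i(1-w_i)\le3h$. Now
\[
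m\hat\mu-\sum_{i\in G}Y_i=\sum_{i\notin U}w_i\tilde Y_i-\sum_{i\in U}(1-w_i)Y_i-\sum_{i\in G\setminus U}Y_i .
\]
By Cauchy--Schwarz, each sum on the right has length at most $\sqrt{3h\Lambda}$. Also, $|\E Y_1-\mu|\le\Pb(|Z_1|>\lambda)^{1/2}\le\alpha$. Therefore
\begin{equation}\label{e:z0}
\hat\mu-\mu=z_0+\Big(\frac1m\sum_{i\in G}Y_i-\E Y_1\Big),\qquad|z_0|\le C\alpha .
\end{equation}
Let $\cR$ consist of $z_0$ and all vectors $m^{-1}\sum_{i\in G}\omega_iY_i$, where $\omega\in\{-1,0,1\}^G$ has at most $6h$ nonzero entries. Then $|\cR|\le1+(2m+1)^{6h}$. By \eqref{e:G}, all these vectors have length at most $C\alpha$.

\step{3} \emph{a fixed direction.} Fix a unit vector $v$ and $q\ge h$. Clip the variables $\ip{v}{Y_i}$ to the interval $[-\tau_q,\tau_q]$. By Bernstein's inequality, the clipped sum is within $4\sqrt{mq}$ of its expectation, except with probability $2e^{-2q}$. Clipping changes the expectation of the sum by at most $m/\tau_q=\sqrt{mq}$. Deleting the indices in $G^c$ changes the clipped sum by at most $2h\tau_q\le2\sqrt{mq}$. Hence
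\begin{equation}\label{e:clip}
\Big|\sum_{i\in G}\ip{v}{Y_i}-m\E\ip{v}{Y_1}\Big|\le7\sqrt{mq}+\sum_{i\in G}(|\ip{v}{Y_i}|-\tau_q)_+ .
\end{equation}

For (i), take $q=p+h$ and apply \eqref{e:clip} on a $1/2$-net of the sphere with at most $5^p$ points. Conclude by \eqref{e:G}, \eqref{e:z0} and $\alpha\le\sqrt{(p+h)\ell/m}$.

For (ii), take $q=h$. The number of indices with $|\ip{v}{Y_i}|>\tau_h$ is binomial with mean at most $h$. So it is at most $6h$, except with probability $2^{-6h}$. The last sum in \eqref{e:clip} is then at most $m\max_{z\in\cR}|\ip{v}{z}|$. Conclude by \eqref{e:z0}. \qed

\subsection{Proof of Proposition \ref{p:lower}}

\emph{Part (i).} After a linear change of variables, we may take $\Sigma=I$. It suffices to obtain each of the two terms separately.

For the term $w_N$, let $x$ be standard Gaussian and let $\xi$ be an independent Gaussian with variance $\sigma^2$. Give $b^*$ a centered Gaussian prior with covariance $\sigma^2I/n$. If $X$ is the design matrix, the posterior is Gaussian with covariance $\sigma^2(nI+X^\top X)^{-1}$. Since $n\ge p$, this dominates $\sigma^2I/(Cn)$ with probability at least $0.9$.

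By Anderson's inequality, with probability at least $0.45$ the error $N(\hat b-b^*)$ is at least the median of $\sigma N(g)/\sqrt{Cn}$. The median and the mean of a Gaussian seminorm are comparable, which gives the first term.

For the term $R_N$, rotate so that $R_Ne_1\in T$. Let $x$ have independent Rademacher coordinates, and put $\pi:=k/(20n)$. Let $\zeta$ be independent of $x$, equal to $\sigma/\sqrt\pi$ with probability $\pi$ and to zero otherwise. Consider the two models $y=\pm\zeta x_1$. They have $b^*=\pm\sigma\sqrt\pi\,e_1$ and $\Xi\preceq\sigma^2I$.

The adversary sets all labels to zero whenever at most $\epsilon n$ of them are nonzero. This event is independent of the features, and its probability exceeds $2\delta$. Indeed, if $\epsilon n\ge k/3$, this follows from Markov's inequality. Otherwise $\log(1/\delta)\ge k/3$, and $(1-\pi)^n\ge\delta^{0.3}>2\delta$. On this event the data have the same law in both models. So in one of them the error is at least $\sigma R_N\sqrt\pi$ with probability greater than $\delta$.

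\smallskip
\emph{Part (ii).} Put $d:=p-1$. Define $\gamma>0$ by $n^2\gamma^4=\log(1/\delta)/(100d)$, and let $f\in\{\pm\gamma\}^d$. Then $|f|^2\asymp\sqrt{pk}/n$ and $|f|\le1$. Let $g$ be standard Gaussian in $\R^d$. For $\iota\in\{\pm1\}$, draw an observation of one of two types, each with probability $1/2$:
\[
(y,x)=\big(0,(1,f+g)\big)\qquad\text{or}\qquad(y,x)=\big(1,(0,\iota f+g)\big).
\]
Then $\Sigma=\begin{pmatrix}1/2&f^\top/2\\f/2&I+ff^\top\end{pmatrix}$, and solving the linear systems gives
\[
b^*=\frac{\iota\,(-|f|^2,\ f)}{2+|f|^2},\qquad
\Sigma^{-1}e_1=2e_1+\frac{2\,(|f|^2,\ -f)}{2+|f|^2}.
\]
The bounds on $\Sigma$, $L$ and $\sigma$ follow from $|f|\le1$. On the first type, $\xi$ has $L^4$ norm $O(|f|)$ and $\ip{\Sigma^{-1}e_1}{x}$ has $L^4$ norm $O(1)$. On the second type these orders are exchanged. Hence $\|e_1\|_V\le C|f|$.

Now draw $f$ uniformly, and condition on the types. The likelihood depends on the data only through the two normalized sample means. These form $d$ independent pairs, one for each coordinate. Relative to the standard Gaussian law on $\R^2$, each pair has density
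\[
e^{-(r_1^2+r_2^2)/2}\cosh(r_1z_1)\cosh(r_2z_2)\big(1+\iota\tanh(r_1z_1)\tanh(r_2z_2)\big),
\]
where $r_1^2,r_2^2\le n\gamma^2\le1$. Use $\sqrt{1-z}\ge1-z$ on $[0,1]$ and $\tanh^2z\le z^2$. The Hellinger affinity between $\iota=1$ and $\iota=-1$ is then at least
\[
1-r_1^2(1+r_1^2)\,r_2^2(1+r_2^2)\ge1-4n^2\gamma^4
\]
for each pair. The total affinity is therefore at least $\delta^{0.08}$.

By Le Cam's inequality, the two errors of any test of $\iota$ add up to at least $\delta^{0.16}/2>2\delta$. The values of $b_1^*$ for $\iota=\pm1$ differ by at least $2|f|^2/3$, which proves the claim. \qed

\end{document}
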